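# When Branches Merge: Rents and a Complexity Dichotomy for Principal-Agent Reward Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal with a limited budget places bonuses on the state-action pairs of a Markov decision process (MDP) to steer a self-interested agent. Approximation schemes are known for stochastic trees and for deterministic processes. In both classes, every policy traces out a tree. We ask which other shapes of the optimal policy keep the problem tractable, and we answer this for every shape. Once random branches merge, the principal can save budget by leaving the agent a rent, and we determine the largest possible saving for every acyclic Markov chain. We then introduce the *merge number* $\mu$ of a shape and give a bi-criteria approximation scheme whose runtime has exponent $O(\mu+1)$, on arbitrary acyclic MDPs. Under the Exponential Time Hypothesis, this exponent is optimal up to an absolute constant factor for each individual shape.

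## 1 Introduction

Platforms often steer their users with rewards. Consider a delivery company that wants its couriers to pass through a depot. Random orders scatter the couriers over many neighborhoods, and from each neighborhood the depot is a detour. The company could fund a separate reward for every detour. It could also fund a single reward at the depot, which attracts couriers from all neighborhoods at once. The second option is cheaper, but it may also tempt couriers who ought to be elsewhere.

Ben-Porat, Mansour, Moshkovitz and Taitler [1] study such problems as a game between Principal (she) and Agent (he). Principal distributes a budget over the state-action pairs of an MDP, and Agent responds with a policy that maximizes his own reward plus the bonuses. They prove NP-hardness and give two different approximation algorithms, one for stochastic trees and one for deterministic decision processes (DDPs). Both algorithms rely on *indifference*: the cheapest way to induce a policy is to refund Agent's loss at each step, so that he gains nothing.

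The two classes share a feature. Trees have randomness but their paths never meet, whereas DDPs have meeting paths but no randomness. In either case, the part of the MDP that a single policy visits, which we call its *footprint*, is a tree. The depot example is of another kind. Our question is: *for which shapes of the optimal policy's footprint can Principal compute a near-optimal bonus efficiently?*

**Our Contribution.** We first determine the limits of indifference. Call a state a *hub* of a policy if the transition probabilities entering it from the footprint sum to more than one. Indifference is optimal for policies without hubs. For every Markov chain with a hub it can be wasteful, and Theorem 3 gives the exact worst-case factor.

Next, call a state with several parents in the footprint a *junction*. The *merge number* $\mu$ is the largest number of junctions that can be assigned distinct parents. Our Merge-Aware Reward Shaping algorithm (MARS) needs no assumption on the MDP beyond acyclicity. Below, $|I|$ is the encoding length of the instance.

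**Theorem 1 (Informal statement of Theorem 4).** *In time $(|I|/\varepsilon)^{O(m+1)}$ and with budget $(1+\varepsilon)B$, MARS obtains a $1-\varepsilon$ fraction of the utility of every policy that has merge number at most $m$ and can be induced with budget $B$. Against policies with at most $m$ junctions, no utility need be lost.*

The case $m=0$ already covers both classes of [1] with one algorithm, and it removes the utility loss from their guarantee for DDPs with general rewards. Our main result is that no shape allows a substantially better exponent.

**Theorem 2 (Informal statement of Theorem 5).** *Assume the Exponential Time Hypothesis (ETH). For every shape $F$, this guarantee requires time $(|I|/\varepsilon)^{\Omega(\mu(F))}$, even if the optimal policy is promised to have footprint $F$.*

Hence, under ETH, a class of shapes admits a fully polynomial scheme if and only if its merge numbers are bounded. The construction also shows that the result for trees is fragile. Adding arcs from the root of a depth-two tree to its grandchildren rules out such a scheme unless P = NP.

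### 1.1 Related Work

The closest work is [1], whose model and tree recurrence we use. Budgeted policy teaching goes back to Zhang and Parkes [12], who give a mixed integer program. Wu, Ma, Fu and Han [10] develop robust versions of such programs, and Yu and Ho [11] treat biased agents. Inducing one prescribed policy is a linear program [13]. To our knowledge, the only previously published fully polynomial guarantees for this model are those of [1].

Contracts in MDPs [4, 9] charge the principal for her expected payments, and rents arise there because payments cannot depend on actions. Here payments do depend on actions. Rents arise because a bonus is charged to the budget once, however many branches lead to it.

We borrow several tools. Our ceilings are the feasible points of the standard linear program for MDPs, and the identity behind Lemma 1 is that of potential-based shaping [7]. Rounded value targets are used by McMahan [6] for constrained MDPs, and the rounding in our knapsack step is standard in multi-objective optimization [8]. The lower bound adapts an idea of Knauer, König and Werner [5] from norm maximization: represent a label by a vertex of a polygon, and cut off forbidden pairs with half-spaces. Our part is to realize such a system through Agent's incentives inside any prescribed shape. Feldmann and Marx [2] give a classification in a similar spirit for directed Steiner networks.

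## 2 Model

An instance $I$ has a set $S$ of $n$ states, an initial state $s_0$, nonempty action sets $A(s)$, transition probabilities $P(s,a,t)$, rewards $R^A(s,a),R^P(s,a)\in[0,1]$ for Agent and Principal, and a budget $B>0$. All numbers are rational.

The transition graph is acyclic, as in [1] after time is unrolled. We omit terminal states, so $\sum_t P(s,a,t)\le 1$ and the missing probability ends the episode. Giving each state its own terminal child restores the convention of [1].

A policy $\pi$ selects one action per state, and we write $P_\pi(s,t)=P(s,\pi(s),t)$. Let $V_s(\pi,R)$ be its expected total reward under $R$ from state $s$, and let $V(\pi,R)=V_{s_0}(\pi,R)$. The maximizers of $V(\cdot,R)$ form the set $\mathcal A(R)$. Agent's optimal value without bonuses is $V^A(s)=\max_\pi V_s(\pi,R^A)$.

### 2.1 The Optimization Problem and Its Shapes

A *bonus* is a function $R^B\ge0$ on state-action pairs, and its size is $\|R^B\|=\sum_{s,a}R^B(s,a)$. As in [1], ties are broken in Principal's favor. The *utility* of a bonus is therefore
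$$\max\{V(\pi,R^P):\pi\in\mathcal A(R^A+R^B)\},$$
which backward induction computes in polynomial time. Principal maximizes this utility subject to $\|R^B\|\le B$, and $V^P_\star$ denotes the optimum.

**Definition 1 (Shape and footprint).** A *shape* is a finite directed acyclic graph whose vertices are all reachable from a root. The *footprint* $F_\pi$ of a policy is the shape formed by the states it reaches with positive probability, with an arc $(s,t)$ whenever $P_\pi(s,t)>0$.

**Definition 2 (Merge number).** A *junction* of a shape $F$ is a vertex with at least two parents. The *merge number* $\mu(F)$ is the largest size of a set of arcs that enter junctions and have pairwise distinct tails and pairwise distinct heads.

Thus $\mu(F)=0$ exactly when $F$ is a tree. The merge number is at most the number of junctions, and it can be far smaller. For instance, if the root has two children that share a thousand leaves, then $\mu=2$.

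**Definition 3 (Scheme).** A *scheme for a class $\mathcal F$ of shapes* receives $I$ and $\varepsilon$, where $1/\varepsilon$ is a positive integer. Whenever the policy of some optimal solution has a footprint isomorphic to a member of $\mathcal F$, the scheme must return a bonus of size at most $(1+\varepsilon)B$ and utility at least $(1-\varepsilon)V^P_\star$. It has *exponent* $d$ if it runs in time $O((|I|/\varepsilon)^d)$, and it is *fully polynomial* if it has some exponent.

### 2.2 Warmup Examples

**Example 1.** Agent drives through a road network while the weather evolves along a scenario tree. A state consists of a location and a node of that tree. In each step Agent picks the next location, and chance picks a child of the current node. This MDP is in general neither a tree nor a DDP. However, a policy pairs each node with at most one location, so every footprint has $\mu=0$.

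**Example 2.** From $s_0$, chance leads uniformly to one of $u_1,\dots,u_N$. At $u_i$, Agent either quits with reward 1 or moves to $w$. The only action at $w$ gives Principal reward 1 and ends the episode. All other rewards are zero, and $B=1$. Refunding Agent's loss costs 1 at each $u_i$, so refunds achieve utility $1/N$. A single bonus of 1 at $w$ achieves utility 1.

### 2.3 Implementable Policies and Rents

Let $\mathrm{cost}(\pi)$ be the least size of a bonus with $\pi\in\mathcal A(R^A+R^B)$. A policy is *$B$-implementable* if $\mathrm{cost}(\pi)\le B$. For $U:S\to\mathbb R$, define the *prices*
$$c_U(s,a)=U(s)-R^A(s,a)-\sum_tP(s,a,t)U(t),\qquad c_U(\pi)=\sum_{s\in F_\pi}c_U(s,\pi(s)).$$

We call $U$ a *ceiling* if all its prices are nonnegative. Its *rent* is $\rho_U=U-V^A$, which is nonnegative by backward induction.

**Lemma 1.**

*(a) If $\pi\in\mathcal A(R^A+R^B)$, then there is a ceiling $U$ with $c_U(\pi)\le\|R^B\|$ and $\rho_U\le\|R^B\|$ everywhere.*

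*(b) Let $U$ be a ceiling and $X$ a set of state-action pairs. Under the bonus $c_U\mathbf 1_X$, every policy that uses only pairs of $X$ on its footprint is optimal for Agent.*

*Consequently, $\mathrm{cost}(\pi)$ is the minimum of $c_U(\pi)$ over all ceilings.*

The indifference bonus of [1] corresponds to $U=V^A$. To compare it with other ceilings, define the *inflow* $\mathrm{in}_\pi(t)=\sum_{s\in F_\pi}P_\pi(s,t)$. Expanding the definitions gives
$$c_U(\pi)=c_{V^A}(\pi)+\sum_{t\in F_\pi}\bigl(1-\mathrm{in}_\pi(t)\bigr)\rho_U(t).\tag{1}$$
Rent therefore saves budget only at *hubs*, the states whose inflow exceeds 1.

To measure the saving, define in topological order on $F_\pi$
$$\omega(t)=\max\Bigl\{1,\ \sum_{s\in F_\pi}\omega(s)P_\pi(s,t)\Bigr\},\qquad \kappa(\pi)=\max_{t\in F_\pi}\omega(t).$$

**Theorem 3 (Price of indifference).** *Every policy satisfies $c_{V^A}(\pi)\le\kappa(\pi)\,\mathrm{cost}(\pi)$, and $\kappa(\pi)=1$ if and only if $\pi$ has no hubs. Moreover, every acyclic Markov chain whose states are all reachable is induced by a policy $\pi$ of some instance in which $\mathrm{cost}(\pi)=1$ and $c_{V^A}(\pi)=\kappa(\pi)$.*

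The minimal implementation formula of [1, Corollary 2] is thus valid on the two classes where it is used, but it does not extend to all acyclic MDPs. The proofs of our formal statements are in the appendices.

## 3 Bounded Merge Number

Merging causes two difficulties. First, rent at a hub raises Agent's values upstream, including outside the footprint, and so creates new deviations. Second, branches that share a state cannot be optimized separately. The next lemma confines each difficulty to a few states.

**Lemma 2.** *If $\mu(F_\pi)\le m$, then $\pi$ has at most $m$ hubs. Furthermore, there is a set $Z\subseteq F_\pi$ with $s_0\in Z$ and $|Z|\le m+1$ such that every state of $F_\pi\setminus Z$ with a parent outside $Z$ has no other parent in $F_\pi$.*

MARS guesses the rents at the hubs, and this guess fixes the prices throughout the MDP. It then guesses the set $Z$, together with the actions and Principal's values on it. What remains of the footprint is a forest.

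### 3.1 The MARS Algorithm

Fix $m\le n$ and set
$$\delta=\frac{\varepsilon B}{2n},\qquad K=\frac{2n}{\varepsilon}+2n,\qquad\theta=\frac{\varepsilon}{2(m+1)}.$$
We count budget in units of $\delta$, and $K\delta=(1+\varepsilon)B$. Let $\lambda$ be the smallest positive number among 1, the transition probabilities and Principal's rewards. The grid $\mathcal V$ consists of 0 and all numbers $n(1-\theta)^i\ge\lambda^n$ with integer $i\ge0$.

**Prices.** Given $r:S\to\mathbb R_{\ge0}$, the least ceiling whose rent is at least $r$ is computed backward by
$$U(s)=\max\Bigl\{V^A(s)+r(s),\ \max_a\Bigl[R^A(s,a)+\sum_tP(s,a,t)U(t)\Bigr]\Bigr\}.\tag{2}$$
Its rounded prices are $\hat c(s,a)=\lceil c_U(s,a)/\delta\rceil$.

**Trees.** Given $Z$ and *targets* $(v_z)_{z\in Z}$, we fill a table $T(s,b)$ for $b\in\{0,\dots,K\}$. Set $T(z,b)=v_z$ for $z\in Z$. For all other states, in reverse topological order, set
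$$T(s,b)=\max\Bigl\{R^P(s,a)+\sum_tP(s,a,t)T(t,b_t)\ :\ \hat c(s,a)+\sum_tb_t\le b\Bigr\}.\tag{3}$$
The maximum is over $a\in A(s)$ and integers $b_t\ge0$. Both sums range over the successors of $(s,a)$, and an empty maximum is $-\infty$.

**Shared children.** Given actions $(a_z)_{z\in Z}$, let $C$ be the set of their successors outside $Z$. An *allocation* is a vector of nonnegative integers $\mathbf b=(b_t)_{t\in C}$ such that $\sum_{z}\hat c(z,a_z)+\sum_tb_t\le K$ and every $T(t,b_t)$ is finite. Let
$$g_z(\mathbf b)=R^P(z,a_z)+\sum_{t\in Z}P(z,a_z,t)v_t+\sum_{t\in C}P(z,a_z,t)T(t,b_t).$$

**Lemma 3.** *There is a procedure ALLOCATE that runs in time $(|I|/\varepsilon)^{O(m+1)}$ and either fails or returns an allocation with $g_z(\mathbf b)\ge(1-2\theta)v_z$ for all $z\in Z$. It does not fail if some allocation has $g_z(\mathbf b)\ge(1-\theta)v_z$ for all $z\in Z$.*

> **Algorithm 1: Merge-Aware Reward Shaping (MARS)**
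>
> **Input:** $I,m,\varepsilon$. **Output:** $R^B$.
>
> 1. Enumerate all *guesses*. A guess consists of a function $r:S\to\{0,\delta,\dots,B\}$ with at most $m$ nonzero values, a set $Z\ni s_0$ of at most $m+1$ states, and an action $a_z\in A(z)$ and a target $v_z\in\mathcal V$ for each $z\in Z$.
> 2. For each guess, compute $U$, $\hat c$ and $T$ by (2) and (3), and run ALLOCATE.
> 3. If it returns $\mathbf b$, let $X$ consist of the pairs $(z,a_z)$ and all pairs met when tracing the maximizers of (3) from the entries $T(t,b_t)$, $t\in C$, stopping at $Z$. Record the bonus $c_U\mathbf 1_X$ with score $v_{s_0}$.
> 4. Return a recorded bonus of highest score, or the zero bonus if there is none.

The traces in Line 3 may meet at a state and select different actions there. This does no harm. We pay for all selected actions, Lemma 1(b) makes Agent indifferent among them, and he picks the one Principal prefers.

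**Theorem 4.** *Let $I$ be any acyclic instance.*

*(a) MARS runs in time $(|I|/\varepsilon)^{O(m+1)}$ and returns a bonus of size at most $(1+\varepsilon)B$. Its utility is at least $(1-\varepsilon)V(\pi,R^P)$ for every $B$-implementable policy $\pi$ with $\mu(F_\pi)\le m$.*

*(b) A variant with the same bounds on time and size has utility at least $V(\pi,R^P)$ for every $B$-implementable policy $\pi$ whose footprint has at most $m$ junctions.*

## 4 Unbounded Merge Number

One might hope to handle many junctions when they are arranged simply, for instance in a chain where each split closes before the next one opens. We show that the arrangement does not help.

**Theorem 5.** *Assume ETH. There is an absolute constant $\alpha>0$ such that, for every shape $F$, every scheme for $\{F\}$ has exponent at least $\alpha\mu(F)-1$.*

Together with Theorem 4(a), this gives the classification.

**Corollary 1.** *Assume ETH. A class of shapes $\mathcal F$ has a fully polynomial scheme if and only if $\sup_{F\in\mathcal F}\mu(F)<\infty$.*

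The idea is to turn many junctions into hubs, so that Principal would like to leave rent at each of them. Agent also receives actions that jump from the root directly to a few hubs. Principal must keep all these jumps unattractive, which couples the rents however far apart the hubs lie in $F$.

### 4.1 The Reduction

A *constraint system* has $k\ge2$ variables, labels $1,\dots,N$, and a list of forbidden pairs $((i,\sigma),(j,\tau))$ with $i\ne j$. It is *satisfiable* if some assignment $(\tau_1,\dots,\tau_k)$ avoids all forbidden pairs. A *conflict* is either a forbidden pair or an auxiliary pair $((i,\tau),(i,\tau+1))$ with $1\le i\le k$ and $0\le\tau\le N$.

A *$k$-frame* in a shape consists of arcs $(u_i,w_i)$ and $(u_i',w_i)$ for $i=1,\dots,2k$. The $u_i$ must be distinct, the $w_i$ must be distinct, and no $u'_i$ may equal any $u_j$.

**Lemma 4.** *Every shape with $\mu(F)\ge6k$ contains a $k$-frame.*

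Fix a constraint system and a shape $F$ with a $k$-frame. Let $F$ have $n$ vertices and root $s_0$, and let its longest path have $H$ arcs. Set
$$q=\frac1{4n^2},\qquad\gamma=\frac1{16n},\qquad\beta=\frac{\gamma}{N^2},\qquad\eta=\frac1{32nN},\qquad B=n\gamma.$$

The states are the vertices of $F$. We describe each action by its transition probabilities, whose sum is its *mass*, and by a *fee*.

- **Quit.** Every state has an action with mass 0 and fee 0.
- **Work.** For $i\le k$, state $u_i$ has one work action for each label $\tau$, with fee $\gamma+\eta\beta(\tau^2+N^2)$. Every other state has a single work action, with fee $\gamma$. A work action uses all outgoing arcs of its state in $F$, with the following probabilities.
  - Arcs outside the frame have probability $q$.
  - Each arc $(u_i',w_i)$ has probability $1/(2n)$.
  - The arc $(u_i,w_i)$ has the probability that brings the total over all arcs of $F$ entering $w_i$ to $1+2\tau\eta$ if $i\le k$ and the label at $u_i$ is $\tau$, and to $1+\eta$ if $i>k$.
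- **Jump.** The root has one action for each conflict $((i,\sigma),(j,\tau))$. It moves to $w_i,w_{k+i},w_j,w_{k+j}$ with probabilities $2\sigma k\eta,\ k\eta,\ 2\tau k\eta,\ k\eta$, respectively. These probabilities add up when $i=j$. Its fee is $k\eta\beta(\sigma^2+\tau^2+2N^2-1)$.

Agent's reward for every action is $1-\text{mass}-\text{fee}$. Principal's reward is $1-\text{mass}$ for work actions and 0 otherwise. A policy is *diligent* if it works at every state.

**Lemma 5.** *This is a valid instance, and the following hold.*

*(a) Diligent policies have footprint $F$ and give Principal utility 1. All other policies give her at most $1-q^H$.*

*(b) If the system is satisfiable, some diligent policy has cost at most $B$.*

*(c) Otherwise, every diligent policy has cost at least $B\bigl(1+\frac1{32n^2N^3}\bigr)$.*

For shallow shapes both gaps are inverse polynomial, so a weaker assumption than ETH suffices.

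**Corollary 2.** *Consider MDPs whose transition graph is a tree of depth two together with arcs from the root to its grandchildren. Unless P = NP, no algorithm polynomial in $|I|$ and $1/\varepsilon$ achieves utility $(1-\varepsilon)V^P_\star$ with budget $(1+\varepsilon)B$ on all of them.*

## 5 Discussion

The two tractable classes of [1] lie at the first level of a hierarchy indexed by the merge number. Under ETH, this number determines the best exponent for every shape up to a constant factor.

The classification concerns the shape of the optimal policy, so restrictions on the whole MDP may yield further tractable classes. Our lower bound also uses an inverse-polynomial $\varepsilon$. The corresponding classification for fixed accuracy remains open, as does the case of cyclic MDPs in which one bonus can be collected repeatedly.

## A Proofs Omitted From Section 2

**Proof of Lemma 1.** For any $U$, $\pi$ and $R^B$, telescoping along the trajectory $s_0,s_1,\dots$ gives
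$$V(\pi,R^A+R^B)=U(s_0)-\mathbb E_\pi\Bigl[\sum_i(c_U-R^B)(s_i,\pi(s_i))\Bigr].\tag{4}$$

(a) Let $U$ be Agent's optimal value function under $R^A+R^B$. The Bellman equation gives $c_U\ge R^B\ge0$, so $U$ is a ceiling. Since $\pi$ attains $U(s_0)$, equation (4) forces $c_U(s,\pi(s))=R^B(s,\pi(s))$ for all $s\in F_\pi$. Hence $c_U(\pi)\le\|R^B\|$. A trajectory collects each bonus at most once, so $\rho_U\le\|R^B\|$.

(b) Here $c_U-R^B$ is nonnegative and vanishes on $X$. By (4), no policy obtains more than $U(s_0)$, and the stated policies obtain exactly $U(s_0)$. ∎

**Proof of Theorem 3.** For any ceiling $U$ we have
$$c_U(s,a)=c_{V^A}(s,a)+\rho_U(s)-\sum_tP(s,a,t)\rho_U(t).\tag{5}$$
Take $a=\pi(s)$, multiply by $\omega(s)$ and sum over $F_\pi$:
$$\sum_s\omega(s)c_U(s,\pi(s))=\sum_s\omega(s)c_{V^A}(s,\pi(s))+\sum_t\rho_U(t)\Bigl(\omega(t)-\sum_s\omega(s)P_\pi(s,t)\Bigr).\tag{6}$$
The last sum is nonnegative and $1\le\omega\le\kappa(\pi)$. Therefore $\kappa(\pi)c_U(\pi)\ge c_{V^A}(\pi)$, and minimizing over $U$ proves the inequality.

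If there are no hubs, then $\omega\equiv1$ by induction. If $t$ is a hub, then $\omega(t)\ge\mathrm{in}_\pi(t)>1$.

For tightness, fix a chain and a state $w$ maximizing $\omega$. Let $h(s)$ be the probability that the chain visits $w$ when started at $s$. Give each state two actions. The first follows the chain and gives Agent reward 0. The second ends the episode and gives him $h(s)$ if $\omega(s)=1$, and 0 otherwise. Let $\pi$ always take the first action.

By acyclicity, $c_h(s,\pi(s))$ is 1 at $w$ and 0 elsewhere. The second action also has a nonnegative price. Thus $h$ is a ceiling and $\mathrm{cost}(\pi)\le1$. We apply (6) with $U=h$, so its left side is $\kappa(\pi)$.

- If $\omega(s)=1$, then $V^A(s)\ge h(s)$, so $\rho_h(s)=0$.
- If $\omega(s)>1$, the coefficient of $\rho_h(s)$ in (6) is zero. The first action is also optimal at $s$, so $c_{V^A}(s,\pi(s))=0$.

The right side of (6) therefore equals $c_{V^A}(\pi)$. Hence $c_{V^A}(\pi)=\kappa(\pi)$, and the inequality already proved gives $\mathrm{cost}(\pi)\ge1$. ∎

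## B Proofs Omitted From Section 3

The proofs of Lemmas 2 and 3 follow the proof of the theorem.

**Proof of Theorem 4(a).** We show that every recorded bonus nearly achieves its score, and then that some recorded score is high.

*Every record is sound.* By induction on (3), the pairs traced from a finite entry $T(s,b)$ have total rounded price at most $b$. Repeated pairs only lower this total, because prices are nonnegative. Hence $\|c_U\mathbf 1_X\|\le K\delta=(1+\varepsilon)B$.

Call a state *covered* if it has a pair in $X$. All states of $Z$ are covered, and so is every successor of a pair in $X$. On covered states we may therefore define
$$V^X(s)=\max_{a:(s,a)\in X}\Bigl[R^P(s,a)+\sum_tP(s,a,t)V^X(t)\Bigr].$$
By Lemma 1(b), the bonus has utility at least $V^X(s_0)$.

Fix a topological order of $S$, and let $j(s)$ count the states of $Z$ at or after $s$. We claim that
$$V^X(s)\ge(1-2\theta)^{j(s)}\,T(s,b)$$
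for every traced entry and for every entry with $s\in Z$. We use backward induction.

- If $s\notin Z$, each successor $t$ has $j(t)\le j(s)$. The claim follows by using the maximizer of (3) and $R^P\ge0$.
- If $s=z\in Z$, each successor $t$ has $j(t)\le j(z)-1$. Using the action $a_z$ and Lemma 3, we get $V^X(z)\ge(1-2\theta)^{j(z)-1}g_z(\mathbf b)\ge(1-2\theta)^{j(z)}v_z$.

The utility is thus at least $(1-2\theta)^{m+1}v_{s_0}\ge(1-\varepsilon)v_{s_0}$.

*A good guess of the rents.* Fix a $B$-implementable $\pi$ with $\mu(F_\pi)\le m$. Lemma 1(a) gives a ceiling $U^*$ with $c_{U^*}(\pi)\le B$ and rents in $[0,B]$. At each hub $w$, let $r(w)$ be $\rho_{U^*}(w)$ rounded down to a multiple of $\delta$. Let $r=0$ elsewhere. By Lemma 2, this function is enumerated.

The ceiling $U$ of (2) satisfies $U\le U^*$ everywhere, by backward induction, and $U\ge U^*-\delta$ at the hubs. The inflows sum to at most $n$, so (1) gives
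$$c_U(\pi)-c_{U^*}(\pi)=\sum_{t\in F_\pi}\bigl(\mathrm{in}_\pi(t)-1\bigr)\bigl(U^*(t)-U(t)\bigr)\le\delta\sum_{t\text{ a hub}}\mathrm{in}_\pi(t)\le n\delta.$$
Rounding up adds at most one unit per state. Therefore
$$\sum_{s\in F_\pi}\hat c(s,\pi(s))\le B/\delta+2n=K.\tag{7}$$

*A good guess of the rest.* Take $Z$ from Lemma 2 and set $a_z=\pi(z)$. Write $V_s=V_s(\pi,R^P)$. Each $V_s$ is either 0 or lies in $[\lambda^n,n]$. Let $v_z$ be the least grid point that is at least $V_z$. Then $(1-\theta)v_z\le V_z\le v_z$.

By Lemma 2, $F_\pi-Z$ is a forest of out-trees whose roots are exactly the states of $C$. For $s$ in this forest, let $b_s$ be the sum of $\hat c(t,\pi(t))$ over the subtree of $s$. Backward induction on (3), using the actions of $\pi$ and allocating 0 to states of $Z$, gives $T(s,b_s)\ge V_s$.

The trees are disjoint, so $(b_t)_{t\in C}$ is an allocation by (7). It satisfies $g_z(\mathbf b)\ge V_z\ge(1-\theta)v_z$ for all $z$. ALLOCATE therefore succeeds, and a score $v_{s_0}\ge V(\pi,R^P)$ is recorded.

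*Runtime.* Both $K$ and $|\mathcal V|$ are polynomial in $|I|/\varepsilon$, so there are $(|I|/\varepsilon)^{O(m+1)}$ guesses. For each action, (3) is evaluated by adding its successors one at a time, with $O(K^2)$ operations per successor. Every finite entry is a sum of products of at most $n$ input probabilities with a reward or a target. Over a common denominator, such entries have polynomial length. Lemma 3 bounds the remaining work. ∎

**Proof of Theorem 4(b).** The variant guesses $r$ and $Z$ as before. Instead of actions and targets, it guesses nonnegative integers $(b_z)_{z\in Z}$ with sum at most $K$. When the backward computation of $T$ reaches $z\in Z$, it defines $v_z$ as the right side of (3) at $(z,b_z)$. If all $v_z$ are finite, it obtains $X$ by tracing these maxima and records $c_U\mathbf 1_X$ with score $v_{s_0}$.

The bounds on time and size are unchanged. The soundness induction now loses no factor at $Z$, so each record has utility at least its score.

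Suppose $F_\pi$ has at most $m$ junctions, so that $\mu(F_\pi)\le m$. Choose $r$ as above, and let $Z$ consist of $s_0$ and the junctions. Deleting the arcs that enter $Z$ splits $F_\pi$ into disjoint trees rooted at $Z$. Let $b_z$ be the total rounded price of $\pi$ on the tree of $z$. By (7), these numbers sum to at most $K$. Backward induction gives $v_z\ge V_z(\pi,R^P)$ for all $z\in Z$, including $s_0$. ∎

**Proof of Lemma 2.** View the arcs entering junctions as a bipartite graph between tails and heads. Its largest matching has size $\mu(F_\pi)\le m$. By König's theorem, a smallest vertex cover has the same size. Thus there are sets $Y$ and $J$ with $|Y|+|J|\le m$ such that each of these arcs has its tail in $Y$ or its head in $J$.

Every junction outside $J$ then has all its parents in $Y$. Hence $Z=Y\cup J\cup\{s_0\}$ has the stated property.

Every hub is a junction. The hubs outside $J$ each receive inflow above 1, all of it from $Y$, and the total outflow of $Y$ is at most $|Y|$. So there are at most $|J|+|Y|$ hubs. ∎

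**Proof of Lemma 3.** States with $v_z=0$ impose no condition. For every other $z$, round each term $P(z,a_z,t)T(t,b_t)$ with $t\in C$ down to a multiple of $\theta v_z/n$. This lowers $g_z$ by at most $\theta v_z$. It therefore suffices to find an allocation whose rounded $g_z$ is at least $(1-2\theta)v_z$ for all $z$, if one exists.

Process the states of $C$ one at a time. Store every attainable vector consisting of the units spent and the rounded partial sums, with the sum for $z$ capped at $v_z$. Keep one witness per vector. There are at most $(K+1)(n/\theta+1)^{m+1}$ vectors, and each has at most $K+1$ extensions. At the end, test every stored vector. ∎

## C Proofs Omitted From Section 4

The proofs of Lemmas 4 and 5 follow those of the theorem and the corollary.

**Proof of Theorem 5.** For the instance of Section 4.1, take
$$\varepsilon=\frac{q^H}{64n^2N^3}.$$
If the system is satisfiable, Lemma 5 shows that $V^P_\star=1$ and that an optimal policy has footprint $F$. A scheme for $\{F\}$ then returns a bonus of size at most $(1+\varepsilon)B$ and utility at least $1-\varepsilon$.

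If the system is unsatisfiable, no such bonus exists. Indeed, it would induce a diligent policy by Lemma 5(a), contradicting Lemma 5(c). Running the scheme and evaluating its output therefore decides satisfiability.

We use the following consequence of ETH [3]: for some $\zeta>0$, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\zeta\nu})$.

Fix $F$ with $\mu(F)\ge12$ and let $k=\lfloor\mu(F)/6\rfloor$. Then $k\ge\max\{2,\mu(F)/12\}$, and Lemma 4 supplies a $k$-frame. Given a graph, pad it with isolated vertices and split it into $k$ groups of size $\lceil\nu/k\rceil$. Make each group a variable whose $N=3^{\lceil\nu/k\rceil}$ labels are its colorings. Forbid a pair of labels if together they color some edge monochromatically. This system is satisfiable exactly when the graph is 3-colorable.

Both $|I|$ and $1/\varepsilon$ are $O(N^3)$, with constants depending on $F$. A scheme of exponent $d$ therefore decides 3-colorability in time
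$$O\bigl(N^{L(d+1)}\bigr)=O\bigl(2^{2L(d+1)\nu/k}\bigr)$$
for an absolute constant $L$. It follows that $d+1\ge\zeta k/(2L)\ge\zeta\mu(F)/(24L)$.

Take $\alpha=\min\{1/12,\ \zeta/(24L)\}$. With this choice the statement is trivial for $\mu(F)<12$. ∎

**Proof of Corollary 2.** Express 3-colorability of a graph with $k\ge2$ vertices as a constraint system with $N=3$. Let $F$ have the arcs $(s_0,u_i)$, $(u_i,w_i)$ and $(s_0,w_i)$ for $i\le2k$. Setting $u'_i=s_0$ gives a $k$-frame, and all jumps follow arcs of $F$. Since $n=4k+1$ and $H=2$, both $|I|$ and the value of $1/\varepsilon$ above are polynomial in $k$. The test in the previous proof then decides 3-colorability in polynomial time. ∎

**Proof of Lemma 4.** Take $6k$ arcs $(u_i,w_i)$ as in Definition 2, and choose a second parent $u'_i\ne u_i$ of each $w_i$. Join two indices $i$ and $j$ if $u'_i=u_j$.

Since the $u_j$ are distinct, each index $i$ creates at most one edge. Every nonempty subgraph thus has at most as many edges as vertices, and so has a vertex of degree at most two. The graph is therefore 3-colorable. Its largest color class contains $2k$ indices, and they form a frame. ∎

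**Proof of Lemma 5.**

*Validity.* Note that $n\ge2k+1\ge5$. The arcs entering $w_i$ other than $(u_i,w_i)$ have probabilities that do not depend on labels. Their total lies between $1/(2n)$ and $1/(2n)+nq=3/(4n)$. Since $2N\eta=\gamma$, the arc $(u_i,w_i)$ has probability between $3/4$ and $1-1/(2n)+\gamma$. We now bound the mass and fee of each action.

- State $u_i$ is the tail of exactly one frame arc. Its work actions have mass at most $1-1/(2n)+\gamma+nq=1-3\gamma$ and fee at most $\gamma(1+2\eta)\le2\gamma$.
- Every other work action has mass at most $1/2$ and fee $\gamma$.
- A jump has mass at most $k\eta(4N+4)\le1/8$. Its fee lies between 0 and $7k\eta\gamma\le\gamma$.

All rewards thus lie in $[0,1]$. Jumps start at the root, so the MDP is acyclic. Quitting gives Agent 1 and all fees are nonnegative, so backward induction shows that $V^A\equiv1$. In particular, $c_{V^A}(s,a)$ equals the fee of $(s,a)$.

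*Part (a).* Principal's utility is the probability that the episode ends immediately after a work action. It equals 1 for a diligent policy. Such a policy has footprint $F$, because work actions give every arc of $F$ probability at least $q$.

A policy that jumps has utility at most $1/8\le1-q^H$. For any other non-diligent policy, take the first state in topological order at which it does not work. That state is reached with probability at least $q^H$, and the policy quits there.

*Prices in coordinates.* For an integer $\tau$ and a point $\xi=(x,y)$, let
$$\ell_\tau(\xi)=2\tau x+y-\tau^2-N^2.$$
Given $\rho:S\to\mathbb R_{\ge0}$, let $U=1+\rho$ and $\xi_i=\bigl(\rho(w_i),\rho(w_{k+i})\bigr)/\beta$ for $i\le k$. Equations (1) and (5) are algebraic identities, so they hold whether or not $U$ is a ceiling. By (5), the jump for the conflict $((i,\sigma),(j,\tau))$ has price
$$\rho(s_0)-k\eta\beta\bigl(\ell_\sigma(\xi_i)+\ell_\tau(\xi_j)+1\bigr).\tag{8}$$

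Now let $\pi$ be diligent with labels $\tau_1,\dots,\tau_k$. Its fees sum to $B+\eta\beta\sum_i(\tau_i^2+N^2)$. Its inflow is $1+2\tau_i\eta$ at $w_i$ and $1+\eta$ at $w_{k+i}$, for $i\le k$. The inflow is 0 at the root and at most $nq<1$ at all remaining states. By (1),
$$c_U(\pi)\ge B+\rho(s_0)-\eta\beta\sum_{i=1}^k\ell_{\tau_i}(\xi_i),\tag{9}$$
with equality if $\rho$ vanishes outside $w_1,\dots,w_{2k}$.

*Part (b).* Let $(\tau_i)$ be a satisfying assignment. Choose $\rho$ so that $\xi_i=(\tau_i,N^2-\tau_i^2)$ for all $i$, and so that $\rho$ vanishes outside $w_1,\dots,w_{2k}$. Then
$$\ell_\sigma(\xi_i)=-(\sigma-\tau_i)^2.$$

No conflict $((i,\sigma),(j,\tau))$ has both $\sigma=\tau_i$ and $\tau=\tau_j$. Hence every jump price (8) is nonnegative. All rents are at most $\beta N^2=\gamma$ and all work fees are at least $\gamma$, so work prices are nonnegative by (5). Quitting at $s$ has price $\rho(s)\ge0$.

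Thus $U$ is a ceiling. The equality case of (9) gives $c_U(\pi)=B$, and Lemma 1 gives $\mathrm{cost}(\pi)\le B$.

*Part (c).* Let $\pi$ be diligent with labels $(\tau_i)$, and let $U=1+\rho$ be any ceiling. Put $\Delta=\rho(s_0)/(k\eta\beta)\ge0$. By (8), every conflict satisfies
$$\ell_\sigma(\xi_i)+\ell_\tau(\xi_j)\le\Delta-1.\tag{10}$$

Add (10) for the two auxiliary conflicts $((i,\tau_i-1),(i,\tau_i))$ and $((i,\tau_i),(i,\tau_i+1))$. Since $\ell_{\tau-1}+\ell_{\tau+1}=2\ell_\tau-2$, this yields
$$\ell_{\tau_i}(\xi_i)\le\Delta/2\qquad\text{for every }i.$$

The system is unsatisfiable, so the labels of some two variables form a forbidden pair. Apply (10) to these two variables and the last inequality to the other $k-2$:
$$\sum_{i=1}^k\ell_{\tau_i}(\xi_i)\le\Delta-1+\frac{(k-2)\Delta}{2}=\frac{k\Delta}{2}-1.$$
Substituting into (9) gives
$$c_U(\pi)\ge B+\eta\beta\Bigl(k\Delta-\frac{k\Delta}2+1\Bigr)\ge B+\eta\beta=B\Bigl(1+\frac1{32n^2N^3}\Bigr).$$
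This holds for every ceiling, so Lemma 1 completes the proof. ∎
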